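# Robust Safety of Communicating Timed Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider timed automata that exchange untimed messages over unbounded FIFO channels, where each clock may drift, independently of the others, at rates in $[1-\varepsilon,1+\varepsilon]$. A system is *robustly safe* if its bad configurations are unreachable for some $\varepsilon>0$. We prove that robust safety is decidable exactly for the polyforest topologies in which each weakly-connected component has at most one channel that can be tested for emptiness. On these topologies there is a dichotomy: either a safe drift can be computed, or the system can fail under every drift $\varepsilon>0$, within a time polynomial in $1/\varepsilon$. The degree depends on the system and can be arbitrarily large. The main tool is a curve selection theorem for parametric families of counter relations built by nested monotone iteration.

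## 1 Introduction

Finite automata that exchange messages over unbounded FIFO channels can simulate Turing machines [6]. Their reachability problem is decidable exactly on polyforest topologies [23,18]. Krcál and Yi [17] gave clocks to the processes, and Clemente, Herbreteau, Stainer and Sutre [8] explained what clocks add. On a polyforest, a channel acts as a counter that stores how far the receiver is ahead of the sender, and an emptiness test acts as a zero test. This gave them the decidability frontier in discrete time, and in dense time without tests. Clemente [7] later treated dense time with timed messages.

These results assume that the clocks of distant processes run at exactly the same rate forever. A safety proof that needs this assumption says little about an implementation. For a single timed automaton, Puri [24] asked whether safety survives *some* positive drift. His algorithm, and its development in [11], analyse the cycles of a finite region graph. With channels there is no such graph. Drift alters unbounded counters, whose exact analysis is already as hard as Petri net reachability. We answer Puri's question for communicating timed automata.

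*Decidability.* We show that robust safety is decidable if, and only if, the topology is a polyforest with at most one testable channel in each weakly-connected component. Time is dense, clocks are local and drift independently, and messages carry no clocks. Guards may be strict, and nothing is assumed about cycles or channel lengths. When the answer is positive, the algorithm returns a tolerable drift.

*Time to failure.* One might hope that a system that is not robustly safe could still need an astronomically long time to fail. On the decidable topologies this does not happen asymptotically: every such system has failing runs of length and duration $O(\varepsilon^{-k})$ for some $k$. No single $k$ works for all systems, even on pipelines without tests.

*Curve selection.* Both results rest on a theorem about sets $X_N$ of integer vectors that depend on a parameter $N$. The sets are defined from linear constraints, thresholds "$\ge N$", and nested iteration of monotone relations. We show that the infinitary statement "$X_N\neq\emptyset$ for all $N$" has a finite certificate whenever it is true. It is then witnessed by a single vector of polynomials in $N$.

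*Related work.* The decidability results of [17,8,1,7] concern exact clocks. Robustness of time Petri nets is undecidable in general and decidable for some subclasses [3]. From [8] we take the simulation of channels by counters and the reuse of one tested counter across components. Describing timing constraints by a logically definable graph follows [2]. Reducing non-halting to perturbed reachability is an idea found in [4].

We measure the drift that a run needs by a distance automaton. Over regular languages, boundedness of such automata is Hashiguchi's problem [14], and we use its algebraic theory [22,26,9]. Here it must be solved over the runs of a counter automaton with a zero test, with short witnesses. The unboundedness predicates of [10] for Petri net languages concern a fixed number of factors, whereas drift constrains unboundedly many.

Nested monotone iteration is due to Reinhardt [25]. Our certificates are a parametric, one-sided form of the approximations of Guttenberg, Czerwiński and Lasota [13]. They use the acceleration of Karp and Miller [15] and the pumping scheme of Kosaraju and Lambert [16,19]. Our induction on dimension is modelled on the rank of Leroux and Schmitz [20]. A precursor of the polynomial bound is the result of Leroux and Schnoebelen [21] that unbounded functions weakly computable by Petri nets grow at least like a positive power.

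*Outline.* Sec. 2 defines the model. Sec. 3 presents curve selection and its consequence for distance automata. Sec. 4 classifies the topologies, and Sec. 5 concludes. The proofs omitted from these sections are in the appendix.

## 2 Communicating Timed Automata with Drifting Clocks

The syntax is that of [8]. A *topology* $\mathcal T=\langle P,C,E\rangle$ has a finite set $P$ of processes, channels $C\subseteq P\times P$, and *testable* channels $E\subseteq C$. It is a *polyforest* if it has no cycle when directions are ignored. Loops and pairs of opposite channels count as cycles. We call $\mathcal T$ *admissible* if it is a polyforest with at most one testable channel in each weakly-connected component.

A *system* $\mathcal S$ gives each process a timed automaton, with its own clocks and with initial and final locations. A rule carries a guard, a set of clocks to reset, and an action. Guards are conjunctions of comparisons between a clock and a natural number. An action is internal, or a send on an outgoing channel, or a receive from an incoming channel, or an emptiness test of an incoming testable channel. Channels are perfect FIFO queues over a finite alphabet. Rules are instantaneous and are interleaved.

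Let $0\le\varepsilon<1$. Under drift $\varepsilon$, a delay of duration $d\geq0$ adds to each clock its own amount, chosen in $[(1-\varepsilon)d,(1+\varepsilon)d]$. An *$\varepsilon$-run* is a finite sequence of rules and such delays that takes all processes from initial to final locations. As in [8], clocks are zero and channels are empty at both ends. Final configurations are the bad ones. The *size* of a run is its number of transitions plus its duration.

**Definition 1.** *A system is* robustly safe *if it has no $\varepsilon$-run for some $\varepsilon>0$.*

*Example 1.* Consider the pipeline $a_1\to b_1\to\dots\to a_k\to b_k$, without tests and with one clock $x$ per process. A *beat* is a rule that is guarded by $x=1$ and resets $x$.

- At each beat, $b_i$ receives a message. If $i<k$, it forwards the message at once.
- At each beat, $a_i$ sends or receives a message, and its last beat is a send. In place of receptions, $a_1$ performs exactly one silent beat.
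- After its last beat, a process enters a final location, where it may reset its clock.

Let $m_0=1$, and let $m_i$ be the number of messages sent by $a_i$ in an $\varepsilon$-run. The last one is sent at beat $m_i+m_{i-1}$ of $a_i$ and received at beat $m_i$ of $b_i$. Hence
$$\frac{m_i+m_{i-1}}{1+\varepsilon}\le\frac{m_i}{1-\varepsilon},\qquad\text{that is,}\qquad 2\varepsilon\, m_i\ge(1-\varepsilon)\,m_{i-1}.$$
So there is no $0$-run, and $\varepsilon$-runs have length and duration $\Omega(\varepsilon^{-k})$. Yet they exist for every $\varepsilon>0$. Give $a_i$ rate $1$ and $b_i$ rate $1-\varepsilon$, let $a_i$ do its receptions or its silent beat just before its last send, and choose $m_1,m_2,\dots$ successively large enough.

## 3 Curve selection for counter relations

This section involves no clocks. Its parameter $N$ will later play the role of $1/\varepsilon$.

*Families of relations.* A *family* is a sequence $X=(X_N)_{N\in\mathbb N}$ of subsets of some $\mathbb Z^n$. A relation on $\mathbb N^d$ is *monotone* if, together with $(x,y)$, it contains $(x+z,y+z)$ for all $z\in\mathbb N^d$. *Expressions* denote families. Their atoms are
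$$\{x\mid\varphi(x)\ge k\}\qquad\text{and}\qquad\{x\mid\varphi(x)\ge N\},$$
where $\varphi$ is an integer linear form and $k\in\mathbb Z$. Their operations, applied for each $N$, are union, intersection, product, image under an integer linear map, and reflexive-transitive closure $R^*$ on $\mathbb N^d$. The last is allowed only when every $R_N$ is a monotone relation on $\mathbb N^d$. Composition of relations is expressible. All these families decrease with $N$.

**Theorem 1 (Curve selection).** *Let $X$ be given by an expression. If $X_N\ne\emptyset$ for all $N$, then there is $x\in\mathbb Z[t]^n$ with $x(N)\in X_N$ for all large $N$. Moreover, there is a procedure that, given the expression, halts if and only if $X_N\neq\emptyset$ for all $N$.*

We prove this by giving a sound and complete proof system.

*Sectors.* A *lattice* is a set $\Lambda=b+\Gamma$, where $b\in\mathbb Z^n$ and $\Gamma$ is a subgroup of $\mathbb Z^n$. A *cone system* $K$ is a finite conjunction of homogeneous linear equations and strict inequalities, in which some unknowns are existentially quantified. Its coefficients are integer polynomials in a parameter $M$. Over any ordered field, and for any $M$ in that field, it defines a set $K_M$ closed under sums and positive multiples.

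A *sector* is a pair $(b+\Gamma,K)$ such that $K_M$ is always an open subset of the span of $\Gamma$, and is nonempty over $\mathbb Q$ for all large integers $M$. By Fourier–Motzkin elimination, nonemptiness of $K_M$ depends only on the signs of finitely many computable polynomials in $M$. So the second condition is decidable, and it implies nonemptiness for all large $M$ in every ordered field.

*Deriving sectors.* The following rules derive sectors *for* an expression. A rule applies only if its result meets the nonemptiness conditions on the lattice and the cone. Openness is automatic, since it is preserved by finite intersections, products, linear preimages and linear surjections.

1. For either atom, derive $(\mathbb Z^n,\ \varphi>0)$. For the first atom, also derive $(\{\varphi=k'\},\ \varphi=0)$ for any integer $k'\ge k$.
2. A sector for $X$ or for $Y$ is a sector for $X\cup Y$. For intersections, products and images, apply the operation to the lattices and to the cones.
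3. *Restriction.* From $(\Lambda,K)$ derive $(\Lambda\cap\{\varphi=k\},\,K\cap\{\varphi=0\})$ for the same expression, for any $\varphi$ and $k$.
4. A sector for $R$ is a sector for $R^*$. Two sectors for $R^*$ may be composed: take their product, with coordinates $(x,y,y',z)$, restrict it to $y=y'$, and project on $(x,z)$.
5. The *loop rule* below derives further sectors for $R^*$.

Let $\mathbb N_\omega=\mathbb N\cup\{\omega\}$ and $\Delta(x,y)=y-x$. The loop rule starts from a finite strongly connected multigraph $G$ with a root $s_0$. Each edge $e$ is labelled by a sector $(\Lambda_e,K_e)$ derived for $R$, with $\Lambda_e=b_e+\Gamma_e$.

Let $(\mathrm{in}_e,\mathrm{out}_e)$ be the vector that records the coordinates that are constant on $\Lambda_e$, and is $\omega$ elsewhere. For $c\in\mathbb N_\omega^d$ with $c\ge\mathrm{in}_e$, put $c\cdot e=c-\mathrm{in}_e+\mathrm{out}_e$. A coordinate of $c\cdot e$ is $\omega$ whenever it is $\omega$ in $c$ or in $\mathrm{out}_e$. Let $\Rightarrow$ be the least reflexive and transitive relation such that:

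- (i) $(s,c)\Rightarrow(s',c\cdot e)$ if $e$ leads from $s$ to $s'$ and $c\ge \mathrm{in}_e$;
- (ii) $(s,c)\Rightarrow(s,c')$ if $c'\le c$;
- (iii) if $(s,c)\Rightarrow(s,c')$ and $c\le c'$, then $(s,c)\Rightarrow(s,c'')$, where $c''$ is $c$ with $\omega$ in every coordinate $j$ such that $c_j<c'_j$.

The rule also takes vectors $a,a'\in\mathbb N_\omega^d$, and a vector $\mu(s)\in\mathbb N_\omega^d$ for each vertex $s$. All the $\mu(s)$ have the same set $J$ of $\omega$-coordinates. The premises are:

- (L1) $\mu(s)\cdot e=\mu(s')$ for every edge $e$ from $s$ to $s'$, and $a,a'$ agree with $\mu(s_0)$ outside $J$.
- (L2) $(s_0,a)\Rightarrow(s_0,\mu(s_0))$. The same holds for $a'$ when edges are reversed and in and out are exchanged.

A *circulation* assigns a number $f_e$ to each edge so that inflow equals outflow at every vertex. Let $F_e$ consist of $0$, a basis of $\Gamma_e$, and the negatives of this basis. Define
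$$\Gamma=\Big\{\sum_e\Delta(f_eb_e+y_e)\ \Big|\ f\text{ an integer circulation},\ y_e\in\Gamma_e\Big\},$$
$$D_M=\Big\{\sum_e\Delta(f_eb_e+y_e)\ \Big|\ f\text{ a circulation},\ f_e>0,\ y_e+Mf_ev\in K_{e,M}\text{ for all }e\text{ and }v\in F_e\Big\}.$$
The set $D_M$ is open in the span of $\Gamma$. The rule derives the sector $(\Lambda,K)$ where:

- $(x,y)\in\Lambda$ iff $x$ agrees with the finite coordinates of $a$, $y$ agrees with those of $a'$, and $y-x\in\Gamma$;
- $(u,v)\in K_M$ iff $u$ is positive on the $\omega$-coordinates of $a$ and zero elsewhere, the same holds for $v$ and $a'$, and $v-u\in D_M$.

*Soundness.* Order $\mathbb Z[t]\subseteq\mathbb Q(t)$ by eventual dominance. A statement holds for *almost all* $n$ if it holds for all positive multiples, in $\mathbb Z[t]$, of some positive polynomial. Such statements are closed under finite conjunction. For each $r\in\mathbb Q(t)$, almost all $n$ satisfy $n\ge r$ and $nr\in\mathbb Z[t]$.

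Let $X[t]$ be the set of vectors $x$ over $\mathbb Z[t]$ with $x(N)\in X_N$ for all large $N$. For $\Lambda=b+\Gamma$, let $\Gamma_t$ be the $\mathbb Z[t]$-module generated by $\Gamma$, and let $\Lambda_t=b+\Gamma_t$.

**Lemma 1 (Soundness).** *Let $(\Lambda,K)$ be derived for $X$. For all large $M\in\mathbb Z[t]$, all $b\in\Lambda_t$ and all $h\in K_M$ over $\mathbb Q(t)$, we have $b+nh\in X[t]$ for almost all $n$.*

*Completeness.* We work in an ultrapower, with the usual vocabulary of nonstandard analysis [12]. A point $x\in{}^*\mathbb Z^n$ is *generic* in $(\Lambda,K)$ if $x\in{}^*\Lambda$, and $x-b\in K_M$ over ${}^*\mathbb Q$ for all standard $b\in\Lambda$ and all standard integers $M\ge1$.

**Lemma 2 (Completeness).** *Let $\nu\in{}^*\mathbb N$ be infinite. Every point of ${}^*X_\nu$ is generic in some sector derived for $X$.*

*Proof of Theorem 1.* If all $X_N$ are nonempty, then so is ${}^*X_\nu$, and some sector is derivable by Lemma 2. If a sector is derivable, then $X[t]\ne\emptyset$ by Lemma 1. If $X[t]\neq\emptyset$, then all $X_N$ are nonempty, because the family decreases. So the three conditions are equivalent. The procedure enumerates derivations. ∎

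*From relations to distance automata.* A *counter automaton with one tested counter* has finitely many locations and counters over $\mathbb N$. Each transition adds an integer vector or tests the first counter for zero. Runs go from an initial to a final location, with zero counters at both ends.

A *distance automaton* is a nondeterministic finite automaton whose transitions have weight $0$ or $1$. The *cost* of a word is the least weight of an accepting path, or $\infty$ if there is none.

**Theorem 2.** *Let $\mathcal C$ be a counter automaton with one tested counter, and let $\mathcal D$ be a distance automaton that reads transitions of $\mathcal C$. One can decide whether the costs of the runs of $\mathcal C$ have a finite bound, and compute one if they do. If they do not, there is $k$ such that, for all large $N$, some run has cost at least $N$ and length at most $N^k$.*

## 4 Decidability of robust safety

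*From timed automata to counter automata.* Fix a system $\mathcal S$ over an admissible topology. We build a counter automaton $\mathcal C$ that handles the integer parts of dates, and a distance automaton $\mathcal D$ that handles their fractional parts.

The *events* of a process are:

- its rules, together with *start* and *end*;
- *tick*, meaning that real time reaches a positive integer;
- *wrap*$(x)$, meaning that its clock $x$ reaches a positive integer;
- *probe*$(c)$, meaning that its outgoing channel $c$ is being tested by the receiver.

In a sequence of events, each event after the first has a flag, which says whether it is simultaneous with its predecessor or later. Let $n(e)$ be the number of ticks up to and including $e$. The *anchor* of a clock $x$ at $e$ is the last event before $e$ that is *start*, *wrap*$(x)$, or a rule resetting $x$. A *history* is a sequence with *start* and *end* exactly at its two ends such that:

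- (H1) its rules form a path from an initial to a final location;
- (H2) every tick is flagged later, and no wrap is simultaneous with an earlier rule;
- (H3) $n(e)-n(a)\le2$ whenever $a$ is an anchor at $e$;
- (H4) all guards hold, and all clocks are zero at *end*.

In (H4), clocks are evaluated as follows. Suppose that $x$ has wrapped $k$ times since its last reset, or since *start* if there is none. Then $x=k$ at an event simultaneous with its anchor, and $k<x<k+1$ otherwise. Histories form a regular language.

The automaton $\mathcal C$ generates words of events and pairs of events. A pair consists of a send and a receive of the same message on the same channel, or of a probe and a test of the same channel. These four kinds of events occur only in pairs. A send–receive pair may be marked *far*. The finite control checks that the projection on each process is a history.

There is a counter $y_p$ for the number of ticks of $p$, a counter $x_c=y_q-y_p$ for each channel $c=(p,q)$, and the tested counter $z=\sum_{c\in E}x_c$. Each tick updates them by one vector. A far pair on $c$ checks $x_c\ge1$ by a decrement and an increment. A probe–test pair checks $z=0$. A final loop decrements all $y_p$ together, so all processes have the same number of ticks.

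Given a run of $\mathcal C$, we look for a number $\theta(e)$ for each event, and set $\mathrm{date}(e)=n(e)+\theta(e)$. The *hard* constraints are:

- $0\le\theta(e)<1$, with $\theta(e)=0$ for starts and ticks;
- $\theta(e')=\theta(e)$ or $\theta(e')<\theta(e)$, as the flag says, for every other event $e$ and its predecessor $e'$ in its history;
- $\theta(e)\le\theta(f)$ for a send–receive pair $(e,f)$ that is not far;
- $\theta(e)=\theta(f)$ for a probe–test pair, and for any two end events.

A *soft* constraint $u\lesssim v$ stands for $u\le v+\eta$, where $\eta$ is the *slack*. For each clock $x$ and each event $e$ at which it has anchor $a$, we impose the following soft constraints.

| $n(e)-n(a)$ | always | in addition, if $e$ is *wrap*$(x)$ |
|---|---|---|
| 0 | none | $\theta(a)\lesssim0$ and $1\lesssim\theta(e)$ |
| 1 | $\theta(e)\lesssim\theta(a)$ | $\theta(a)\lesssim\theta(e)$ |
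| 2 | $\theta(e)\lesssim0$ and $1\lesssim\theta(a)$ | none |

View the constraints as a graph on the events and the two constants $0,1$. Each of $u\le v$, $u<v$ and $u\lesssim v$ gives an edge $u\to v$, and an equality gives two edges. Attach each soft edge to the position of the event $e$ that generates it. A computable constant $\kappa\ge1$ bounds the number of soft edges at one position.

The *cost* of the run is $0$ if some cycle of hard edges contains a strict edge. Otherwise it is the least number of positions whose soft edges, together with all hard edges, contain a path from $1$ to $0$. It is $\infty$ if there is no such path.

This cost is computed by a distance automaton $\mathcal D$. Indeed, a position carries at most two events, and the edges are definable in monadic second-order logic on the run. The property "there is such a cycle, or the selected positions provide such a path" is therefore effectively regular, by Büchi's theorem. Let $\mathcal D$ guess the selected positions and pay $1$ for each.

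**Proposition 1.** *If $\mathcal S$ has an $\varepsilon$-run with $0<\varepsilon\le1/4$, then $\mathcal C$ has a run of cost at least $1/(2\kappa\varepsilon)$. If $\mathcal C$ has a run of length $n$ and cost at least $N\ge16$, then $\mathcal S$ has an $(8/N)$-run of size $O(n)$.*

**Theorem 3 (Dichotomy).** *Robust safety is decidable for systems over admissible topologies. If such a system is robustly safe, one can compute a rational $\varepsilon>0$ for which it has no $\varepsilon$-run. Otherwise, for some $k$, it has $\varepsilon$-runs of size $O(\varepsilon^{-k})$ as $\varepsilon\to0$.*

*Proof.* Apply Theorem 2 to $\mathcal C$ and $\mathcal D$. If costs are bounded by $B$, then Proposition 1 excludes $\varepsilon$-runs for $\varepsilon=1/(4\kappa(B+1))$. Otherwise, for small $\varepsilon$, take $N=\lceil8/\varepsilon\rceil$. Proposition 1 turns a run of cost at least $N$ and length at most $N^k$ into the required $\varepsilon$-run. ∎

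By Example 1, the exponent cannot be bounded independently of the system.

*From two-counter machines to timed automata.* Two testable channels in one component encode two counters with zero tests [8]. Under drift the encoding is eventually corrupted, but it stays faithful for any fixed number of steps when $\varepsilon$ is small. We let the system accept once a spare clock has visibly drifted. This is possible for every $\varepsilon$ exactly when the machine runs forever.

**Theorem 4 (Undecidability).** *Robust safety is undecidable over every polyforest that has two testable channels in one weakly-connected component.*

**Theorem 5 (Decidability).** *Robust safety of systems over a topology $\mathcal T$ is decidable if and only if $\mathcal T$ is admissible.*

*Proof.* Theorems 3 and 4 cover polyforests. On any other topology, reachability is undecidable without clocks [6,23,18], and drift is then irrelevant. ∎

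## 5 Conclusions and future work

We have classified the topologies on which tolerance to independent clock drift is decidable. On these topologies, a system that tolerates no drift can fail in time polynomial in the inverse drift. Our algorithm combines two enumerations and gives no complexity bound. An effective decomposition in the style of [13] might provide one. We have not treated infinite runs, timed messages, or the model in which several clocks of a process share one drifting oscillator.

## References

1. P. A. Abdulla, M. F. Atig, and S. Krishna. Communicating timed processes with perfect timed channels. arXiv:1708.05063, 2017.
2. S. Akshay, P. Gastin, V. Jugé, and S. N. Krishna. Timed systems through the lens of logic. In *LICS*, 2019.
3. S. Akshay, L. Hélouët, C. Jard, and P.-A. Reynier. Robustness of time Petri nets under guard enlargement. *Fundam. Inform.*, 143, 2016.
4. E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.
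5. R. Bonnet. The reachability problem for vector addition system with one zero-test. In *MFCS*, 2011.
6. D. Brand and P. Zafiropulo. On communicating finite-state machines. *J. ACM*, 30(2), 1983.
7. L. Clemente. Decidability of timed communicating automata. arXiv:1804.07815, 2018.
8. L. Clemente, F. Herbreteau, A. Stainer, and G. Sutre. Reachability of communicating timed processes. In *FoSSaCS*, 2013. arXiv:1209.0571.
9. T. Colcombet. Regular cost functions, part I: logic and algebra over words. *Logical Methods in Comp. Sci.*, 9(3), 2013.
10. W. Czerwiński, P. Hofman, and G. Zetzsche. Unboundedness problems for languages of vector addition systems. In *ICALP*, 2018.
11. M. De Wulf, L. Doyen, N. Markey, and J.-F. Raskin. Robust safety of timed automata. *Formal Methods in System Design*, 33, 2008.
12. R. Goldblatt. *Lectures on the Hyperreals*. Springer, 1998.
13. R. Guttenberg, W. Czerwiński, and S. Lasota. Reachability and related problems in vector addition systems with nested zero tests. arXiv:2502.07660, 2025.
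14. K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *JCSS*, 24(2), 1982.
15. R. M. Karp and R. E. Miller. Parallel program schemata. *JCSS*, 3(2), 1969.
16. S. R. Kosaraju. Decidability of reachability in vector addition systems. In *STOC*, 1982.
17. P. Krcál and W. Yi. Communicating timed automata: The more synchronous, the more difficult to verify. In *CAV*, 2006.
18. S. La Torre, P. Madhusudan, and G. Parlato. Context-bounded analysis of concurrent queue systems. In *TACAS*, 2008.
19. J.-L. Lambert. A structure to decide reachability in Petri nets. *TCS*, 99(1), 1992.
20. J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In *LICS*, 2019.
21. J. Leroux and Ph. Schnoebelen. On functions weakly computable by Petri nets and vector addition systems. In *RP*, 2014.
22. H. Leung. Limitedness theorem on finite automata with distance functions: an algebraic proof. *TCS*, 81(1), 1991.
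23. J. K. Pachl. Reachability problems for communicating finite state machines. Research Report CS-82-12, University of Waterloo, 1982.
24. A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems*, 10, 2000.
25. K. Reinhardt. Reachability in Petri nets with inhibitor arcs. *ENTCS*, 223, 2008.
26. I. Simon. On semigroups of matrices over the tropical semiring. *RAIRO ITA*, 28, 1994.

## A Proofs of Section 3

### A.1 Soundness

We prove Lemma 1 by induction on derivations. Note that $b+nh\in\Lambda_t$ for almost all $n$, since $h$ lies in the span of $\Gamma$.

Rule 1 is immediate. A polynomial vector lies in $\Lambda_t$ iff its constant coefficient lies in $\Lambda$ and its other coefficients lie in $\Gamma$. Hence $\Lambda\mapsto\Lambda_t$ commutes with intersections, products and images, and rules 2 to 4 follow. For an image, first lift $b$ and $h$.

Consider the loop rule, and let $e$ be an edge. For large $M$, every $h\in K_{e,M}$ is nonnegative, because $b_e+nh\in R[t]$ for almost all $n$. By openness, $h$ is positive on all coordinates that are not constant on $\Lambda_e$. Therefore:

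$(\ast)$ The set $R[t]\cap(\Lambda_e)_t$ has points whose non-constant coordinates all exceed any given polynomial.

*Firing* a pair $(z^-,z^+)$ at $c$ requires $c\ge z^-$ and yields $c-z^-+z^+$. For nonnegative polynomial vectors $x,y$, write $(s,x)\to(s',y)$ if the following holds for every large $N$. There is a walk from $s$ to $s'$, with a pair from $R_N\cap\Lambda_e$ for each occurrence of an edge $e$, whose pairs fire in order from $x(N)$ to $y(N)$.

This relation is transitive, and is preserved by adding a nonnegative vector to both sides. It implies $(x,y)\in R^*[t]$, because $R$ is monotone. Convexity gives an iteration principle:

$(\ast\ast)$ Let $(s,x)\to(s,x+\delta)$, and let $n\geq0$ be a polynomial. If $y$ and $y+n\delta$ both dominate $x$, or both dominate $x+\delta$, then $(s,y)\to(s,y+n\delta)$.

Below, $\omega$ exceeds all polynomials.

**Claim 1.** *If $(s,c)\Rightarrow(s',c')$, then for every polynomial vector $0\le y\le c'$ there are $x\le c$ and $y'\ge y$ with $(s,x)\to(s',y')$.*

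*Proof.* Reflexivity, transitivity and (ii) are clear.

For (i), use $(\ast)$ to choose $(z^-,z^+)$ whose non-constant coordinates are at least $\max_j y_j$. Put $x_j=c_j$ if $c_j$ is finite, and $x_j=z^-_j+y_j$ otherwise. Fire this pair.

For (iii), apply the induction hypothesis to the target that is $c_j+1$ if $c_j<c'_j$, is $c_j$ if $c_j=c'_j<\omega$, and is $0$ if $c_j=\omega$. We get $(s,x^0)\to(s,x^0+\delta)$ with $x^0\le c$. Thus $\delta_j\ge1$ in the first case, and $\delta_j\ge0$ in the second. Let $n=\max_jy_j$. Put $x_j=c_j$ if $c_j$ is finite, and $x_j=x^0_j+y_j+n|\delta_j|$ otherwise. By $(\ast\ast)$, $(s,x)\to(s,x+n\delta)$, and $x+n\delta\ge y$. ∎

Call $\delta$ *realisable* if $(s_0,x)\to(s_0,x+\delta)$ for every $x$ that agrees with $\mu(s_0)$ outside $J$ and is large enough on $J$.

**Claim 2.** *For all large $M$, all $g\in\Gamma_t$ and all $h\in D_M$, the vector $g+nh$ is realisable for almost all $n$.*

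*Proof.* Fix $p_e\in R[t]\cap(\Lambda_e)_t$ for each edge. Take $M$ so large that the induction hypothesis applies to every edge, and that $b_e-p_e$ lies in the convex hull of $MF_e$.

Let $f$ and $y$ witness $h\in D_M$. By convexity, $h_e=y_e+f_e(b_e-p_e)$ lies in $K_{e,M}$, and $h=\sum_e\Delta(f_ep_e+h_e)$. Similarly, $g=\sum_e\Delta(f'_ep_e+y'_e)$ for a circulation $f'$ over $\mathbb Z[t]$ and vectors $y'_e\in(\Gamma_e)_t$. Hence
$$g+nh=\sum_e\Big[(f'_e+nf_e-1)\,\Delta(p_e)+\Delta(p_e+y'_e+nh_e)\Big].$$
For almost all $n$, the circulation $f'+nf$ consists of positive polynomials, and $p_e+y'_e+nh_e\in R[t]\cap(\Lambda_e)_t$.

For each large $N$, Euler's theorem arranges these pairs, with the displayed multiplicities, along a closed walk at $s_0$. Outside $J$ they can be fired by (L1). On $J$ they can be fired from any value above the sum of their norms, counted with multiplicity. This sum is a polynomial. ∎

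Now let $M$ be as in Claim 2, and let $(x,y)\in\Lambda_t$ and $(u,v)\in K_M$. Claim 1 and (L2), used forwards and backwards, give
$$(s_0,x^0)\to(s_0,x^0+\alpha),\qquad(s_0,y^0+\beta)\to(s_0,y^0),\qquad x^0\le a,\quad y^0\le a'.$$
Here $\alpha_j\ge1$ for all $j\in J$ with $a_j$ finite, and $\beta_j\ge1$ for all $j\in J$ with $a'_j$ finite. As $\alpha$ and $-\beta$ are displacements of closed walks, they lie in the span of $\Gamma$ and vanish outside $J$.

Choose $\lambda>0$ in $\mathbb Q(t)$ so small that $u+\lambda\alpha$ and $v+\lambda\beta$ are positive on $J$, and that their difference $h=v-u+\lambda(\beta-\alpha)$ lies in the open set $D_M$. By Claim 2 there is a positive polynomial $k$ such that $ku$, $kv$ and $k\lambda$ are over $\mathbb Z[t]$, and both $kh$ and $y-x+k(v-u)$ are realisable. Consider
$$\begin{aligned}
P_0&=x+(n+1)ku, & P_1&=x+ku+nk(u+\lambda\alpha), & P_2&=x+ku+nk(v+\lambda\beta),\\
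P_3&=y+kv+nk(v+\lambda\beta), & P_4&=y+(n+1)kv.
\end{aligned}$$
For all large $n$, we have $P_0,P_1\ge x^0$ and $P_3,P_4\ge y^0$. Moreover, $P_1,P_2,P_3$ agree with $\mu(s_0)$ outside $J$ and are as large as we wish on $J$. The successive differences are
$$nk\lambda\cdot\alpha,\qquad n\cdot kh,\qquad y-x+k(v-u),\qquad nk\lambda\cdot(-\beta).$$
By $(\ast\ast)$, each $(s_0,P_i)$ leads to the next. Thus $(x,y)+(n+1)k(u,v)\in R^*[t]$ for all large $n$, which proves Lemma 1. ∎

### A.2 Completeness

Besides transfer, we use the fact that an internal set whose elements are all standard is finite. For $c\in{}^*\mathbb N^d$, let $\bar c\in\mathbb N_\omega^d$ be $c$ with $\omega$ in its infinite coordinates. A pair $(\Lambda,K)$ with a generic point meets the nonemptiness conditions, by transfer.

We prove Lemma 2 by induction on the expression. For an atom, use $(\mathbb Z^n,\varphi>0)$ if $\varphi(x)$ is infinite, and the hyperplane through $x$ otherwise. Genericity is preserved by rule 2, and by restriction to $\varphi=\varphi(x)$ when $\varphi(x)$ is finite. Only $R^*$ remains.

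Let $c_0,\dots,c_\ell$ be an internal run, with steps $z_i=(c_{i-1},c_i)\in{}^*R_\nu$. Call it *certified* if $(c_0,c_\ell)$ is generic in a sector derived for $R^*$. By rule 4, single steps are certified, and so is a concatenation of finitely many certified runs.

*Reduction to closed runs.* A standard integer form $\varphi$ is *flat* if $\varphi(c_i-c_0)$ is finite for all $i$. Let $\Phi$ be a finite tuple that generates the group of flat forms, and let $W=\ker\Phi\subseteq\mathbb Q^d$. We show by induction on $\dim W$ that all runs are certified.

The values $s_i=\Phi(c_i-c_0)$ are standard, so they form a finite set $S$. Cut the run at the last occurrence of $s_0$, take one step, cut at the last occurrence of the new value, and so on. This yields finitely many single steps and pieces whose two ends have the same value. The space of each piece is contained in $W$. If it is smaller, the induction hypothesis applies. So we may assume $s_\ell=s_0$, and we certify such a run by the loop rule.

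For each step $i$, choose a sector $(b_i+\Gamma_i,K_i)$ derived for $R$ in which $z_i$ is generic. By restriction, assume that $\Phi\circ\Delta$ and the finite coordinates of $z_i$ are constant on its lattice. Then $\mathrm{in}_i=\bar c_{i-1}$ and $\mathrm{out}_i=\bar c_i$.

For a finite set $I$ of steps, let $G_I$ be the graph on $S$ with one edge $s_{i-1}\to s_i$, labelled by this sector, for each $i\in I$. We always include a step for each pair $(s_{i-1},s_i)$ that occurs. Since the run is closed, $G_I$ is strongly connected.

Let $J$ be the set of coordinates that are infinite in some $c_i$. The other coordinates are flat, so their values in $c_i$ depend only on $s_i$. Let $\mu(s_i)$ be $c_i$ with $\omega$ on $J$, and let $a=\bar c_0$ and $a'=\bar c_\ell$. Then (L1) holds for every $I$.

*Premise (L2) holds for a large enough $I$.* By symmetry we treat $a$. Here $\Rightarrow$ may use any finite set of steps. For $L\subseteq J$, let $[k]_L$ be the pair of $s_k$ and the vector $\bar c_k$ with $\omega$ on $L$. By (i) and (ii), $[k-1]_L\Rightarrow[k]_L$.

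Call $(i,L)$ *good* if $(s_0,a)\Rightarrow[i]_L$ and all coordinates outside $L$ are finite in $c_0,\dots,c_i$. There is a good pair with $i=0$. Take a good pair with $L$ maximal. If $L=J$, then (L1) leads from $[i]_J$ to $(s_0,\mu(s_0))$, and we are done. Suppose that $L\ne J$.

For $k\ge i$, let $v_k$ consist of $s_k$ and the coordinates of $c_k$ outside $L$. Compare two such values coordinatewise when they have the same vertex. Call $k\ge i$ *fresh* if $v_k$ differs from $v_i,\dots,v_{k-1}$. The *parent* of a fresh $k>i$ is the fresh $k'<k$ with $v_{k'}=v_{k-1}$. Note that $[k']_L\Rightarrow[k]_L$.

List the fresh positions internally as $i=k_0<k_1<\cdots$. For standard $r$, following parents gives $(s_0,a)\Rightarrow[k_r]_L$. Since $L\neq J$, some fresh value is nonstandard.

Suppose first that $v_{k_r}$ is nonstandard for some standard $r$, and take the least such $r$. Adding the infinite coordinates of $c_{k_r}$ to $L$ gives a good pair at $k_r$. This contradicts maximality.

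Otherwise, the positions $k_r$ with standard $r$ form an infinite tree, and $(k,L)$ is good for each of its nodes. By König's lemma, one of two cases occurs.

- *The tree has an infinite branch.* By Dickson's lemma, some node $k$ has a descendant $k'$ with $v_k\le v_{k'}$ and $v_k\ne v_{k'}$. Rule (iii) gives $[k]_L\Rightarrow[k]_{L'}$ with $L\subsetneq L'\subseteq J$.
- *Some node has infinitely many children.* By Dickson's lemma, the value of one child $k$ is dominated by the values of infinitely many others. The fresh positions with this parent and with value at least $v_k$ have an internal, infinite set of values. So one of them, $k'$, has a nonstandard value. Let $L'$ be $L$ together with the infinite coordinates of $c_{k'}$. Then $(s_0,a)\Rightarrow[k']_L\Rightarrow[k]_{L'}$, by (ii).

In both cases $(k,L')$ is good, again a contradiction.

*Choice of the graph.* Let $U$ be the span of all the groups $\Delta(\Gamma_i)$. The class of $\Delta(z_i)$ modulo ${}^*U$ is that of $\Delta(b_i)$, hence standard. So only finitely many classes occur. Choose a finite set $I_0$ of steps such that:

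- (a) (L2) holds in $G_{I_0}$;
- (b) the groups $\Delta(\Gamma_i)$ with $i\in I_0$ span $U$;
- (c) every step has the same endpoints in $S$, and the same class, as some step in $I_0$;
- (d) the group $\Gamma$ defined by $G_{I_0}$ does not grow when steps are added.

Condition (d) can be met because ascending chains of subgroups of $\mathbb Z^d$ stabilise.

Let $\delta=c_\ell-c_0$, and let $\chi_s$ be the unit vector of $s\in S$. The vectors $(\chi_{s_i}-\chi_{s_{i-1}},\Delta(z_i))$ sum to $(0,\delta)$. Apply Carathéodory's theorem, by transfer, to the part of this sum outside $I_0$. We obtain a finite $I\supseteq I_0$ and a positive circulation $f$ on $G_I$ over ${}^*\mathbb Q$ such that
$$\delta=\sum_{i\in I}f_i\,\Delta(z_i),\qquad f_i=1\ \text{ for }i\in I_0.\tag{1}$$
We apply the loop rule to $G_I$.

*The lattice.* We have $\Gamma\subseteq W$, because $\Phi\circ\Delta$ equals $s_i-s_{i-1}$ on $b_i+\Gamma_i$. For each vertex $s$, fix a path from $s_0$ to $s$ in $G_I$, and let $p_s$ be the sum of the vectors $\Delta(b_e)$ along it. By (d), every step satisfies $p_{s_{i-1}}+\Delta(z_i)-p_{s_i}\in{}^*\Gamma$. Summing gives $c_i-c_0-p_{s_i}\in{}^*\Gamma$ for all $i$.

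In particular $\delta\in{}^*\Gamma$, so $(c_0,c_\ell)\in{}^*\Lambda$. Also, every form that vanishes on $\Gamma$ is flat. Hence $\Gamma$ spans $W$.

*The cone.* Fix a standard $M\ge1$. Let $f'$ be any positive circulation, and let $w_i\in\Gamma_i$ be standard. Put $y_i=f'_i(z_i+w_i-b_i)$. Genericity of $z_i$ gives $y_i+Mf'_iv\in K_{i,M}$ for all $v\in F_i$. Hence
$$\sum_{i\in I}f'_i\,\Delta(z_i+w_i)\in D_M.\tag{2}$$
In particular $\delta\in D_M$. As $D_M$ is nonempty and open in $W$, Fourier–Motzkin elimination gives a finite set $\Psi$ of standard integer forms such that
$$D_M=\{h\in W\mid\psi(h)>0\text{ for all }\psi\in\Psi\}$$
over every ordered field.

We claim that $\psi(\delta)$ is infinite for each $\psi\in\Psi$. Suppose that it is finite. By (1) and (2), $\psi(\delta)+\psi(\Delta(w))>0$ for all $i\in I_0$ and all standard $w\in\Gamma_i$. So $\psi$ vanishes on $U$, by (b).

Each step therefore has a standard *weight* $\psi(\Delta(z_i))$. By (c), it shares its endpoints and its weight with an edge of $G_I$. By (2), every positive circulation has positive weight, so every cycle of $G_I$ has nonnegative weight. Let $\pi(s)$ be the least weight of a path from $s_0$ to $s$.

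The internal sequence $\psi(c_i-c_0)-\pi(s_i)$ is then nondecreasing. It goes from $0$ to the finite value $\psi(\delta)$, so $\psi$ is flat. But then $\psi$ vanishes on $W$, which contradicts $\psi(\delta)>0$.

By the claim, $\delta-g\in D_M$ for every standard $g\in\Gamma$. For standard $(x,y)\in\Lambda$, the vectors $c_0-x$ and $c_\ell-y$ have the signs required by $K_M$. So $(c_0,c_\ell)$ is generic in $(\Lambda,K)$. ∎

### A.3 Distance automata

We prove Theorem 2. We may assume that runs are nonempty, and that an extra counter records their length. This counter is exempt from the final zero condition. We also add a component to $\mathcal D$ that gives cost $0$ to every sequence of transitions that is not a path from an initial to a final location. Let $Q$ be the set of states of $\mathcal D$.

Let $\mathbb M$ be the semigroup of $Q\times Q$ matrices over $\{0,1,\infty\}$ with the $(\min,\max)$ product. Each letter has a matrix, which lists its least weights. For an idempotent $e$, put
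$$e^\sharp(p,q)=\min\{\max(e(p,r),e(r,q))\mid e(r,r)=0\}.$$
With the reverse entrywise order, this is the classical stabilisation semigroup of distance automata [22,26].

An *$N$-tree* over a nonempty word of matrices has that word as its leaves. Each inner node is of one of three kinds:

- it has two children and is labelled by their product;
- it has at least two children, all labelled by one idempotent $e$, and is labelled $e$;
- it has more than $N$ children, all labelled by one idempotent $e$, and is labelled $e^\sharp$.

The tree is *strict* if nodes of the second kind have at most $N$ children. We use Colcombet's theorem [9, Theorem 3.3]: *every nonempty word over $\mathbb M$ has a strict $N$-tree of height at most $H=3|\mathbb M|$.* The following estimates are standard.

**Lemma 3.** *Let $N\ge2$, and suppose that the matrices of a word $w$ have an $N$-tree of height $h$ with root $m$. Consider the paths of $\mathcal D$ on $w$ from $p$ to $q$.*

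1. *Some path has weight $0$ iff $m(p,q)=0$.*
2. *If $m(p,q)=\infty$, then every path has weight at least $\lfloor N/|Q|\rfloor$.*
3. *If the tree is strict and $m(p,q)<\infty$, then some path has weight at most $N^h$.*

*Proof.* We use induction on the tree. Only nodes of the third kind need an argument.

For 1, the matrices $e$ and $e^\sharp$ have the same zero entries, by idempotency and the pigeonhole principle.

For 2, a lighter path crosses each child along a finite entry of $e$, and crosses some $|Q|$ consecutive children with weight $0$. A state $r$ repeats there. So $e(r,r)=0$, and $e(p,r)$ and $e(r,q)$ are finite. Thus $e^\sharp(p,q)<\infty$.

For 3, take a state $r$ that attains the minimum in $e^\sharp(p,q)$. Go to $r$ in the first child, loop with weight $0$ in the middle children, and go to $q$ in the last child. ∎

For a monotone family $F$, let $F^+=F\circ F^*$, and let $F^{>N}$ be the union of its powers with exponent above $N$. The latter is monotone and expressible: add a coordinate that counts iterations, take the closure, require an increase of at least $N$, project, and compose with $F$. Given monotone families $(F^0_m)_{m\in\mathbb M}$, define
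$$F^{h+1}_m=F^h_m\ \cup\bigcup_{m'm''=m}F^h_{m'}\circ F^h_{m''}\ \cup\bigcup_{e=m}(F^h_e)^+\ \cup\bigcup_{e^\sharp=m}(F^h_e)^{>N},$$
where $e$ ranges over idempotents and relations are composed from left to right.

We use this recurrence twice. First, let $A^0_m$ be the union of the counter relations of the non-test transitions with matrix $m$. Second, drop the tested counter, and let $B^0_m$ consist of:

- the pairs $(x,y)$ with $((0,x),(0,y))\in A^H_m$;
- the increment of the length counter, if some test transition has matrix $m$.

These relations are monotone on the remaining counters. Call $m$ *rejecting* if all its entries from initial to final states are $\infty$. Let $X_N$ be the set of those $n$ such that $B^H_m$, at parameter $N$ and for some rejecting $m$, leads from $(0,\dots,0)$ to $(0,\dots,0,n)$. This family is given by an expression.

Let $N\ge\max(2,|Q|)$. An element $n\in X_N$ yields a sequence of $n$ transitions that respects the counters and has an $N$-tree with a rejecting root. By Lemma 3, its cost is at least $\lfloor N/|Q|\rfloor\ge1$. In particular, it is a run.

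Conversely, take a run of cost greater than $N^{2H}$. Cut it into tests and maximal test-free factors. The tested counter is zero at every cut. Take a strict $N$-tree of height at most $H$ for each piece, and then one for the word of their roots. By Lemma 3, the combined tree has a rejecting root. So $X_N\ne\emptyset$.

Thus costs are unbounded iff all $X_N$ are nonempty. Theorem 1 makes this semi-decidable, and provides runs of polynomial length.

In parallel, test for $B=0,1,\dots$ whether some run has cost above $B$. This is a regular condition on runs. Each test is therefore an instance of reachability for counter automata with one tested counter, which is decidable [25,5]. Stop at the first negative answer, and output $B$. Exactly one of the two procedures halts. ∎

## B Proofs of Section 4

### B.1 From timed automata to counter automata

We prove Proposition 1. For each clock $x$ with anchor $a$ at an event $e$, consider the conditions
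$$\mathrm{date}(e)-\mathrm{date}(a)\le1+\eta,\qquad\mathrm{date}(e)-\mathrm{date}(a)\ge1-\eta\ \text{ if }e\text{ is }\mathit{wrap}(x).\tag{3}$$
Recall that $0\le\theta<1$. For $\eta<1$, conditions (3) imply (H3) and the soft constraints with slack $\eta$. Conversely, (H3) and the soft constraints with slack $\eta/2$ imply (3).

*From an $\varepsilon$-run to a run of $\mathcal C$.* Interpolate clock values linearly within delays. On arrival at each date, record a tick in all processes if the date is a positive integer, then the wraps, and then the rules taken at that date. With each test, record a probe in the sender.

Take $\theta$ to be the fractional part of the date. Clock rates lie in $[1-\varepsilon,1+\varepsilon]$, so (3) holds with $\eta=2\varepsilon$. We obtain one history for each process.

Consider a channel $c=(p,q)$. Pair each send with its receive, and each probe with its test. This pairing preserves order, because $c$ is FIFO and every message sent before a test is received before it. Each pair $(e,f)$ has $n(e)\le n(f)$, with equality for probes. Mark a pair far when $n(e)<n(f)$.

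Merge the histories of $p$ and $q$ along these pairs. Between consecutive pairs, and at both ends, put the events of $q$ first. Then $x_c\ge0$ throughout, and $x_c=0$ at every test.

Each component of the topology is a tree, so these pairwise merges extend to one word. Indeed, add one leaf process at a time, and insert its events relative to those of its only neighbour. Finally, concatenate the words of the components. While one component is read, the counters $x_c$ of the others are zero. By admissibility, $z=0$ at every test. We have obtained a run of $\mathcal C$.

The numbers $\theta$ satisfy its constraints with slack $2\varepsilon$. So no hard cycle has a strict edge. Summing the constraints along a simple path from $1$ to $0$ shows that the path has at least $1/(2\varepsilon)$ soft edges. Hence the cost is at least $1/(2\kappa\varepsilon)$.

*From a run of $\mathcal C$ to a drifting run.* Suppose that the cost is at least $N\ge16$. No hard cycle has a strict edge. Ordering the strongly connected components of the hard edges, and rescaling, gives a solution $g'$ of the hard constraints with $g'(0)=0$ and $g'(1)=1$.

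Let $\rho(v)$ be the least number of soft edges on a path from $1$ to $v$, or $\infty$ if there is none. Put $g(v)=\max(0,1-\rho(v)/N)$. Then $g(1)=1$ and $g(0)=0$. The function $g$ does not decrease along hard edges, and decreases by at most $1/N$ along soft edges. Therefore
$$\theta=(1-1/N)\,g+g'/N$$
satisfies the hard constraints, and the soft constraints with slack $2/N$. So (3) holds with $\eta=4/N\le1/4$.

The resulting dates respect the flags, and all end events have the same date. Thanks to the counters, a send is not later than its receive, and a probe is simultaneous with its test. Sort all events by date. Break ties by position in the word, with a send before its receive. This preserves every history.

The $k$-th receive on a channel comes after the $k$-th send and reads the same message. At a test, all messages sent before the probe have been received. Sends after the probe have no earlier date and occur later in the word, so they follow the test. Hence the channel is empty. All channels are also empty at the end.

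It remains to choose clock rates. Consider a clock $x$ between two consecutive anchors, or between its last anchor and *end*. If this interval ends with *wrap*$(x)$ and has duration $D$, give $x$ the rate $1/D$. Otherwise give it the rate $1-2\eta$. By (3), these rates lie in $[1-2\eta,1+2\eta]$, and in the second case the clock gains less than $1$.

By (H2), a rule is strictly earlier than any subsequent wrap. So at each rule, and at *end*, the clocks have the values assumed in (H4). We have built a $2\eta$-run, and $2\eta=8/N$. Its length is linear in the number of events. Its duration is less than the number of ticks plus one. ∎

### B.2 From two-counter machines to timed automata

We prove Theorem 4. Let $c_1,c_2$ be testable channels in one component. Each process outside this component gets no clocks and a single location, which is initial and final.

Take a deterministic two-counter machine, whose transitions are increments, decrements and zero tests. It starts with zero counters and halts when no transition is enabled. For each transition $\tau$, with effect $(\tau^1,\tau^2)$, choose positive even integers $d_p(\tau)$ such that:

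- $d_q(\tau)-d_p(\tau)=2\tau^i$ if $(p,q)=c_i$;
- $d_q(\tau)=d_p(\tau)$ on every other channel $(p,q)$ of the component.

This is possible because the component is a tree.

Each process $p$ of the component has a clock $x$, stores a location of the machine, and works in rounds. It begins a round by doing the following, all under the guard $x=0$.

1. It guesses a label, which is either *stop* or a transition leaving the stored location.
2. If the label tests counter $i$ and $p$ is the receiver of $c_i$, it tests $c_i$ for emptiness.
3. It receives the label on every incoming channel, and then sends it on every outgoing channel.

After a transition $\tau$, it waits for $x=d_p(\tau)$, resets $x$, updates the location, and begins the next round. After *stop*, it enters a final location, where it may reset all its clocks.

One process $r$ has a second clock $u$. Every location of $r$ has a loop that is guarded by $u=2$ and resets $u$. Process $r$ may guess *stop* only when $u=1$.

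In any $\varepsilon$-run, all processes of the component use the same labels $\tau_1,\dots,\tau_m,\mathit{stop}$. For $k\le m$, let $T_p^k$ be the date at which $p$ begins round $k+1$, and let $S_p^k=\sum_{j\le k}d_p(\tau_j)$. Then
$$\frac{S^k_p}{1+\varepsilon}\le T^k_p\le\frac{S^k_p}{1-\varepsilon}.$$
Let $c_i=(p,q)$. The difference $S_q^k-S_p^k$ is twice the total effect of $\tau_1\cdots\tau_k$ on counter $i$. The message of round $k+1$ forces $T_p^k\le T_q^k$. If $\tau_{k+1}$ tests counter $i$, this message has not yet been sent when $q$ tests the channel. In that case $T_p^k=T_q^k$.

Suppose that the machine halts after $n$ steps. Choose $\varepsilon>0$ so small that, in every $\varepsilon$-run, $|T_p^k-S_p^k|<1/4$ and $\varepsilon T_p^k<1/4$ for all $k\le\min(m,n+1)$. Then the first $\min(m,n+1)$ labels form a legal computation, so $m\le n$.

When $r$ guesses *stop*, the total amount added to $u$ is an odd integer. This amount is within $1/4$ of $T_r^m$, and hence within $1/2$ of the even integer $S_r^m$. This is impossible, so there is no $\varepsilon$-run.

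Suppose that the machine runs forever, and let $\varepsilon>0$. Take a prefix of its computation with $S_r^m\ge1/\varepsilon$. Run every clock $x$ at rate $1$, and run $u$ at rate $1+1/S_r^m$. At each date, start the new rounds and perform their emptiness tests first. Then let the processes communicate in topological order. All receptions and tests succeed, and $u=1$ when $r$ guesses *stop*. Once all processes are in their final locations, they reset their clocks. This is an $\varepsilon$-run.

Hence the system is robustly safe if and only if the machine halts. ∎
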